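# On Chaos in the Parallel Dynamics of Extremely Diluted Q-Ising Neural Networks

Claude

*Autonomous unpublished manuscript*

The evolution equations for the overlap and the activity of extremely diluted asymmetric Q-Ising networks are studied for the Hebb rule and the usual monotone gain function, at zero and at small temperatures. For Q = 3 and suitable values of the pattern activity, gain, and loading, they are shown to have positive topological entropy. This is impossible for Q = 2 and for Potts networks. In an explicit network with five nonequidistant states, the overlap can move chaotically between values near 0 and near 1. For equidistant states, large odd Q, and suitably chosen pattern distributions, rescaled iterates of the zero-temperature equations approximate every orientation-preserving embedding of the disk. In particular, hyperbolic strange attractors occur. All the examples use nonuniform patterns.

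## 1. INTRODUCTION

Since the work of Derrida, Gardner, and Zippelius (ref. 1), extremely diluted asymmetric networks have served as the standard solvable model of retrieval dynamics. Bollé, Vinck, and Zagrebnov (ref. 2) obtained the evolution equations for Potts and Q-Ising neurons. The Potts overlap obeys a closed recursion, whereas the Q-Ising overlap is coupled to the activity. In both cases these authors describe the long-time behavior through the limits of the order parameters, that is, through fixed-point equations.

The same is done in the other studies of this model known to us (refs. 3–5). The "chaos" of ref. 4 is damage spreading between microscopic configurations, which takes place at constant order parameters. A related two-dimensional recursion arises for biased binary patterns (ref. 6). Chaotic motion of the overlap itself has been found after changing the model, for example by higher-order couplings (ref. 7) or a nonmonotonic gain function (ref. 8).

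Here we ask how far the description by fixed points extends when the model is left unchanged. It is complete for all Potts networks and for Q = 2. We prove the following results in the opposite direction.

(i) It fails already for the three-state equations (71)–(72) of ref. 2. For an open set of parameters with low pattern activity, they have a horseshoe consisting of states of almost perfect retrieval.

(ii) With five suitably placed states and suitable patterns, the network can lose and recover a pattern in an arbitrary succession of cycles of lengths four and five.

(iii) At zero temperature and for Q ≥ 3, the evolution is injective and preserves orientation. If Q and the pattern distribution are free, these are the only constraints up to rescaling and approximation, even for equidistant states.

Homoclinic tangles are expected in generic families of maps near a double multiplier 1 (ref. 9). The task in (i) is to prove that one occurs in this particular family. We use a discrete canard (cf. ref. 10) and an iteration of Neishtadt's type (ref. 11). The notion of universality in (iii) is Turaev's (ref. 12), but here the only available perturbation is a change of the pattern distribution.

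Section 2 recalls the equations and derives the constraints. Sections 3, 4, and 5 establish (i), (ii), and (iii), and each ends with the precise statement. Section 6 discusses their scope.

## 2. THE EVOLUTION EQUATIONS

### 2.1. The Models

A Q-Ising neuron takes values in a set $\mathcal S$ of Q real numbers whose extremes are opposite. The pattern components $\xi\in\mathcal S$ are i.i.d., with mean zero and variance $A>0$. In a field $h$, the state $\sigma$ is chosen with probability proportional to $\exp[(h\sigma-b\sigma^2)/2T]$, where $b>0$. At $T=0$ the neuron takes the value $g(h)$, the state nearest to $h/2b$.

At loading $\alpha>0$, the overlap $m$ and the activity $a$ evolve by the map $F(m,a)=(m',a')$ given by (refs. 2, 4, and 5)

$$m'=A^{-1}E[\xi\langle\sigma\rangle_h],\qquad a'=E\langle\sigma^2\rangle_h,\qquad h=\xi m+sz,\quad s=(\alpha a)^{1/2}.\tag{1}$$

Here $z$ is a standard Gaussian, with density $\phi$, distribution function $\Phi$, and tail $\bar\Phi=1-\Phi$. All our results concern this map on the half-plane $a>0$. We call it *chaotic* if it has positive topological entropy on a compact forward-invariant set.

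Multiplying the states and patterns by a constant, and $a$ and $T$ by its square, leaves (1) unchanged. We therefore do not normalize the largest state to 1. Since (1) consists of Gaussian convolutions of bounded functions, $F$ is real-analytic. With all its derivatives on compact sets, it depends continuously on the states, the pattern distribution, $b$, $\alpha$, and $T\ge0$.

### 2.2. General Constraints

For Potts neurons, the integrand in Eq. (29) of ref. 2 increases with the overlap. The recursion is thus a bounded nondecreasing map of the line, and every orbit is monotone. The same holds for Q = 2, where $a$ is constant.

Now let $Q\ge3$ and $T=0$, and put

$$\Psi(m,s)=E\max_{\sigma\in\mathcal S}(h\sigma-b\sigma^2).$$

Differentiation gives

$$Am'=\Psi_m,\qquad ba'=m\Psi_m+s\Psi_s-\Psi.\tag{2}$$

If $g$ jumps by $\Delta_j$ at $\theta_j$, the Hessian form of $\Psi$ is

$$s^{-1}\sum_j\Delta_jE[\phi(z_j)(\xi\,dm+z_j\,ds)^2],\qquad z_j=(\theta_j-\xi m)/s.$$

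It is positive definite because there are at least two thresholds. By (2),

$$Ab\,dm'\wedge da'=s\det(\operatorname{Hess}\Psi)\,dm\wedge ds,$$

so the Jacobian of $F$ is positive.

If two distinct points had the same image, (2) shows that the tangent planes of $\Psi$ at these points would differ by a multiple of $s$. This difference has constant sign on $s>0$. Strict convexity requires opposite signs at the two points, a contradiction. We have proved:

**Proposition.** *For Potts networks and for Q = 2, every orbit converges to a fixed point, at any temperature. For Q-Ising networks with $Q\ge3$ and $T=0$, the map $F$ is an orientation-preserving diffeomorphism onto its image.*

## 3. CHAOS IN THE THREE-STATE NETWORK

### 3.1. The Model at Low Activity

Take $T=0$ and $\mathcal S=\{-K,\dots,K\}$. Let $\xi=\pm1$ with probability $A_0/2$ each, and $\xi=0$ otherwise. For use in Section 5, we allow $K=\infty$ and include a parameter $\delta\ge0$:

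$$\begin{aligned}m'&=\frac{Eg(m+sz)+\delta m/2b}{1+\delta},\\ a'&=A_0\,[Eg^2(m+sz)+\delta(m/2b)^2]+(1-A_0)Eg^2(sz).\end{aligned}\tag{3}$$

For $\delta=0$ this is (1), and $K=1$ gives the three-state model of ref. 2. The right-hand sides are functions $\mathcal M$ and $\mathcal A$ of $(m/s,b/s)$.

Let $\varepsilon>0$ be small and $P,W\in[1/2,2]$. Define $u$, as the large solution, and $w,k$ by

$$\frac{u\phi(u)}{\Phi(u)}=2\varepsilon P,\qquad u+w=\frac u{2\varepsilon},\qquad k=\frac{w\phi(w)}{2\bar\Phi(w)}=\frac{w^2}2+O(1).$$

Determine $A_0\in(0,1)$ from

$$\frac{2(1-A_0)\bar\Phi(w)}{A_0\Phi(u)+2(1-A_0)\bar\Phi(w)}=\frac Wk.$$

Finally, set

$$m_*=\mathcal M(u+w,w),\quad a_*=\mathcal A(u+w,w),\quad s_*=\frac{m_*}{u+w},$$

$$\alpha=s_*^2/a_*,\qquad b=ws_*(1-\varepsilon\mu/k),$$

where $\mu$ is a further parameter. For $\mu=0$, the point $(m_*,a_*)$ is fixed. We assume $\delta\le e^{-w^2}$ and write

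$$m=m_*(1+x/k),\qquad a=a_*(1+y/k).$$

Let $(x,y,\mu)$ range over a fixed complex polydisk. Apart from the threshold $b$ for $\xi=1$ and the thresholds $\pm b$ for $\xi=0$, all thresholds lie at least $(2-o(1))w$ standard deviations from the mean field. Their contributions to (3), and those of $\delta$, are $O(e^{-w^2})$. Since $a_*\ge\bar\Phi(w)$, they are $O(\varepsilon^2)$ in the new coordinates. Up to these terms,

$$\frac{m'}{m_*}=\frac{\Phi(\tilde u)}{\Phi(u)},\qquad \frac{a'}{a_*}=\Big(1-\frac Wk\Big)\frac{m'}{m_*}+\frac Wk\,\frac{\bar\Phi(\tilde w)}{\bar\Phi(w)},$$

where $\tilde u=(m-b)/s$ and $\tilde w=b/s$ satisfy

$$\tilde u-u=\frac u{2\varepsilon k}\,[x+\varepsilon(\mu-y)+O(\varepsilon^2)],\qquad w(\tilde w-w)=-y-2\varepsilon\mu+O(w^{-2}).$$

Expand $\Phi(\tilde u)$ to second order, using $u^2/2\varepsilon k=4\varepsilon+O(\varepsilon^2)$. Use also $\bar\Phi(\tilde w)/\bar\Phi(w)=e^{-w(\tilde w-w)}+O(w^{-2})$. This gives

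$$\begin{aligned}x'&=P\,[x+\varepsilon(\mu-y-2x^2)]+O(\varepsilon^2),\\ y'&=x'+W(e^{y+2\varepsilon\mu}-1)+O(\varepsilon^2).\end{aligned}\tag{4}$$

The errors are holomorphic, so the same bounds hold for their derivatives. As $\varepsilon\to0$, we have $A_0\to0$, $m_*\to1$, and $a_*/A_0\to1$.

### 3.2. The Fast Motion

For the rest of this section take $\delta=0$, $W=1$, and $P=1+\varepsilon p$, with $p$ large and fixed. Constants in $O(\cdot)$ may depend on $p$. Then

$$x'=x+\varepsilon[G(x,y)+\mu]+O(\varepsilon^2),\qquad y'=x+e^y-1+O(\varepsilon),\tag{5}$$

with $G=px-y-2x^2$. At $\varepsilon=0$, the curve $x=X_0(y)=1+y-e^y$ consists of fixed points. Put

$$G_0(y)=G(X_0(y),y),\qquad Z_0(y)=\frac{G_0(y)}{1-e^y}=1+\frac{py}2+O(|y|+p|y|^2),$$

where this last error has an absolute constant. For large $p$, the function $Z_0$ has a simple zero $y_-\sim-2/p$ and is positive on $(y_-,3/p]$. Let $x_0=X_0(y_-)$, and let $y_+\sim2/p$ be the other solution of $X_0(y)=x_0$. Note that

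$$G(x_0,y)=y_--y.\tag{6}$$

The map $f(y)=x_0+e^y-1$ has the attracting fixed point $y_-$ and the repelling fixed point $y_+$, with multiplier $\lambda=e^{y_+}$. Let $\Pi$ be the Poincaré function defined by

$$\Pi(\lambda\zeta)=\lambda(1-e^{-\Pi(\zeta)}),\qquad \Pi(0)=0,\quad\Pi'(0)=1.$$

Then $Y(t)=y_+-\Pi(\lambda^t/(\lambda-1))$ satisfies $Y(t+1)=f(Y(t))$ and decreases from $y_+$ to $y_-$. Moreover, $D(t)=Y(t)-Y(t+1)\sim\lambda^t$ as $t\to-\infty$. Define

$$U(t)=(y_--y_+)t+\sum_{i\ge1}[y_+-Y(t-i)],\qquad V(t)=\sum_{i\ge0}[Y(t+i)-y_-].$$

The difference $M=U-V$ has period 1 and will measure the splitting of the separatrices. Similar periodic functions occur for branching processes (ref. 13).

We need $M$ to be nonconstant. It depends only on $\lambda$ and is defined for every $\lambda>1$. It is real-analytic in $(t,\lambda)$, since both series converge geometrically on complex neighborhoods. We have

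$$M'(t)=\sum_{i\in\mathbb Z}|Y'(t+i)|-(y_+-y_-),\qquad y_+-y_-<\lambda.$$

For $\zeta\ge0$ we have $\Pi(\zeta)\le\zeta$, and hence

$$\Pi'(\zeta)=\prod_{n\ge1}e^{-\Pi(\zeta\lambda^{-n})}\ge e^{-\zeta/(\lambda-1)}.$$

At $t_\lambda=1+\ln(\lambda-1)/\ln\lambda$, this yields $|Y'(t_\lambda)|\ge\lambda e^{-\lambda/(\lambda-1)}\ln\lambda$. Thus $M'(t_\lambda)>0$ for large $\lambda$. By analyticity, $M$ is nonconstant for all $\lambda$ outside a discrete subset of $(1,\infty)$.

Since $\lambda$ depends continuously on $p$ and tends to 1, there are arbitrarily large $p$ with $M$ nonconstant. We use such a value.

### 3.3. The Slow Motion

Replace $x$ by the coordinate $v=y'-y=x-X_0(y)+O(\varepsilon)$. Then (5) becomes

$$y'=y+v,\qquad v'=\Lambda(y,v,\mu)\,v+\varepsilon R(y,\mu),\tag{7}$$

$$\Lambda=e^y\frac{e^v-1}v+O(\varepsilon),\qquad R=G_0(y)+\mu+O(\varepsilon).$$

For the last formula, observe that $v'=(x'-x)(1+O(\varepsilon))$ when $v=0$.

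A curve $v=\varepsilon Z(y)$ is invariant if the defect

$$Z(y+\varepsilon Z)-\Lambda(y,\varepsilon Z,\mu)Z-R(y,\mu)=(1-e^y)Z-G_0-\mu+N(Z,\mu)\tag{8}$$

vanishes. Here $N=Z(y+\varepsilon Z)-Z(y)+\varepsilon N_1(y,Z,\mu)$, with $N_1$ holomorphic and bounded uniformly in $\varepsilon$. Starting from $Z_0$ and $\mu_0=0$, define

$$\mu_{j+1}=N(Z_j,\mu_j)(0),\qquad Z_{j+1}=\frac{G_0+\mu_{j+1}-N(Z_j,\mu_j)}{1-e^y}.$$

There is an absolute constant $C_0$ with $|Z_0|\le C_0p/2$ on $|y|\le2$. Work at step $j$ on the disk of radius $1-j\ell\ge1/2$, where $\ell=C_1\varepsilon p$. On this disk put

$$e_j=\|Z_j-Z_{j-1}\|_\infty+|\mu_j-\mu_{j-1}|.$$

As long as $\|Z_j\|_\infty\le C_0p$, Cauchy's estimate gives, on the next disk,

$$\|N(Z_j,\mu_j)-N(Z_{j-1},\mu_{j-1})\|_\infty\le[4C_0/C_1+O(\varepsilon)]\,e_j.$$

Subtracting the value at 0 and dividing by $1-e^y$ costs only an absolute factor, by the maximum principle. A large absolute $C_1$ therefore ensures $e_{j+1}\le e_j/2$ for small $\varepsilon$. Since $e_1=O(\varepsilon)$, the bound on $Z_j$ is maintained.

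After about $1/2\ell$ steps, we obtain a real $\mu_\varepsilon=O(\varepsilon)$ and a real-analytic $Z=Z_0+O(\varepsilon)$. Their defect on $|y|\le1/2$ is $O(e^{-c/\varepsilon p})$, where **$c>0$ does not depend on $p$**.

Now put $\mu=\mu_\varepsilon-\Delta$, where $\Delta$ is exponentially small in $1/\varepsilon$ but satisfies

$$\Delta\ge e^{-c/2\varepsilon p}.\tag{9}$$

By (8), the defect becomes $\Delta(1+O(\varepsilon))$. In the coordinate $d=\varepsilon Z(y)-v$, we thus have

$$y'=y+\varepsilon Z(y)-d,\qquad d'=\Lambda_1(y,d)\,d+\varepsilon\Delta(1+O(\varepsilon)),\tag{10}$$

$$\Lambda_1=e^y\frac{1-e^{-d}}d+O(\varepsilon).$$

### 3.4. A Homoclinic Crossing

By (7), there is a fixed point $(x_*,y_*)=(x_0,y_-)+O(\varepsilon)$ with $v=0$, $R=0$, and $R_y>0$. Its characteristic polynomial takes the value $-\varepsilon R_y<0$ at 1. It is therefore a saddle, with stable multiplier $e^{y_-}+O(\varepsilon)$.

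*The stable manifold.* Strong stable manifolds depend continuously on the map (ref. 14). Hence, over any compact subinterval of $(y_-,y_+)$, the stable manifold contains a graph $x=\chi(y)$ converging to $x=x_0$. Orbits on it approach the saddle at a geometric rate that is uniform in $\varepsilon$. The function $(x'-x)/\varepsilon$ converges to $G$ in $C^1$ and vanishes at the saddle. Summing it along these orbits and using (6), we find

$$\chi(Y(t))=x_*+\varepsilon V(t)+o(\varepsilon),\tag{11}$$

uniformly for bounded $t$.

*The choice of $\Delta$.* Let $I(y)=\int_0^y\eta\,d\eta/Z_0(\eta)$. Fix $y_0\in(y_-,0)$ with $I(y_0)<I(y_+)$. On a neighborhood of $[y_0,3/p]$, define

$$\omega=\frac{\ln\Lambda_1(y,0)}{Z(y)},\qquad \Omega(y)=\int_0^y\Big(\frac\omega\varepsilon-\frac Z2\frac{d\omega}{dy}\Big)dy=\frac{I(y)}\varepsilon+O(|y|).$$

Taylor's formula gives

$$\Omega(y+\varepsilon Z)-\Omega(y)=\ln\Lambda_1(y,0)+O(\varepsilon^2).\tag{12}$$

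Write the curve $d=0$ as $x=X(y)=X_0(y)+O(\varepsilon)$. Put $c_0=-(\max M+\min M)/2$, and define $\bar y=y_++O(\varepsilon)$ and $\Delta$ by

$$X(\bar y)=x_*+\varepsilon c_0,\qquad \Delta=(2\pi\varepsilon)^{-1/2}e^{-\Omega(\bar y)}.$$

In these definitions $\Omega$, $X$, and $x_*$ are evaluated at $\mu_\varepsilon$. The subsequent shift of $\mu$ by $\Delta$ changes them by exponentially small amounts. Since $0<I(y_+)\le C/p^2$ with $C$ absolute, (9) holds if $p$ was chosen large enough.

*The unstable manifold for $y\le y_0$.* Take the branch that leaves the saddle with $y>y_*$ and $v>0$. Since $R>0$ on $(y_*,y_0]$, its orbits increase in $y$ until they pass $y_0$. In this range (10) contracts $d$ uniformly, so $d=O(\varepsilon\Delta)$ on the branch. There $\partial d'/\partial y=O(\varepsilon\Delta)$, so the cone of tangent vectors with slope at most $\varepsilon$ in the $(y,d)$ plane is invariant. The branch is consequently a graph over $y$.

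Let $\Gamma$ be its arc between the point with $y=y_0$ and the preimage of that point. The values of $y$ on $\Gamma$ differ by $O(\varepsilon)$.

*The passage through $y=0$.* Iterate $\Gamma$ until the first time $t_0$ at which $|d|\ge\varepsilon^3$ somewhere on it. Before that time, $\int dy/\varepsilon Z$ advances by $1+O(\varepsilon)$ per step. Over $O(1/\varepsilon)$ steps, the spread in $y$ therefore remains $O(\varepsilon)$. By (10) and (12), the quantity $q=de^{-\Omega(y)}$ obeys

$$q'=(1+O(\varepsilon^2))\,q+\varepsilon\Delta(1+O(\varepsilon))\,e^{-\Omega(y')}.$$

Its initial value is $o(\Delta\sqrt\varepsilon)$. Since $Z_0(0)=1$ and $I(y)\sim y^2/2$ at its unique minimum, the Riemann sum $\varepsilon\sum e^{-\Omega(y')}$ across $y=0$ equals $(2\pi\varepsilon)^{1/2}(1+o(1))$. Hence

$$d=(1+o(1))\,e^{\Omega(y)-\Omega(\bar y)}\tag{13}$$

once $y\ge y_+/2$. At earlier times the right-hand side is an upper bound for $|d|$.

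Put $L=\ln(1/\varepsilon)$. It follows that $t_0$ is reached before $y$ reaches $\bar y$. At that time $d=O(\varepsilon^3)$ and

$$y=\bar y+\varepsilon Z(\bar y)\tau,\qquad \tau=O(L).$$

The function $\tau$ so defined on $\Gamma$ is continuous and has bounded oscillation. Its values at the two endpoints differ by $1+o(1)$. From (13), (6), and $X_0'Z_0=G_0$, we obtain at time $t_0$

$$d=(1+o(1))D(\tau),\qquad x=x_*+\varepsilon[c_0+(y_--y_+)\tau]+o(\varepsilon).\tag{14}$$

*The return.* Let $(y^{(j)},d^{(j)})$ be the position $j$ steps later, with $\tau+j$ bounded above. The pair $(Y(\tau+j),D(\tau+j))$ solves (10) with $\varepsilon=0$. Set

$$E_j=\max_{i\le j}\big|\ln\big(d^{(i)}/D(\tau+i)\big)\big|.$$

While $E_j\le1$, summing the first equation in (10) gives

$$|y^{(j)}-Y(\tau+j)|+|d^{(j)}-D(\tau+j)|\le C\lambda^{\tau+j}E_j+O(\varepsilon L).$$

Taking logarithms in the second equation gives

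$$E_{j+1}\le(1+C\lambda^{\tau+j})E_j+O(\varepsilon L).$$

There are $O(L)$ steps, $\sum_j\lambda^{\tau+j}$ is bounded, and $E_0=o(1)$. Therefore $E_j=o(1)$ and $\sum_j|y^{(j)}-Y(\tau+j)|=o(1)$.

By (5) and (6), each step changes $x$ by $\varepsilon(y_--y^{(j)})+O(\varepsilon^2L)$. Adding these increments to (14), we get, with $t=\tau+j$,

$$y=Y(t)+o(1),\qquad x=x_*+\varepsilon[c_0+U(t)]+o(\varepsilon).$$

Comparison with (11) yields

$$x-\chi(y)=\varepsilon\,[c_0+M(t)+o(1)].\tag{15}$$

Choose $j$ so that $t$ is bounded on $\Gamma$. Then $t$ covers an interval of length at least $1-o(1)$, so (15) takes both signs. The two invariant manifolds are analytic, and hence they have an isolated intersection at which one crosses the other.

Burns and Weiss (ref. 15) proved the following. If the stable and unstable manifolds of a hyperbolic fixed point of a surface diffeomorphism cross topologically, then some iterate has a compact invariant set with the full two-shift as a factor. Their construction takes place in an arbitrarily small neighborhood of the arcs joining the saddle to the crossing. It applies to $F$ by the Proposition. The crossing also persists under $C^1$-small analytic perturbations. We conclude:

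**Theorem 1.** *Let Q = 3, or let Q be any larger odd number, with equidistant states. Let the patterns take the value 0 and, with equal probabilities, the two adjacent values. For every $\eta>0$ there is a nonempty open set of parameters $(A,b,\alpha)$ for which $F$ is chaotic at $T=0$ and at all sufficiently small $T$. The invariant set of positive entropy lies in the region $|m-1|<\eta$, $|a/A-1|<\eta$.*

Splitting the top state into several nearby states is a small perturbation. Thus, if nonequidistant states are allowed, chaotic Q-Ising networks exist exactly when $Q\ge3$.

## 4. CHAOS OF LARGE AMPLITUDE IN A FIVE-STATE NETWORK

### 4.1. The Model

Fix a small $r>0$. Put $s_0=r^{3/2}$, $s_1=1/r$, and $\alpha=s_0^2$, and define $\kappa$ by $\alpha(1+\kappa)=s_1^2$. For large $R$, take

$$\mathcal S=\{-R^{3/2},-1,1,R,R^{3/2}\},\qquad b=\frac{R}{2(R+R^{3/2})},$$

$$\Pr\{\xi=R\}=\kappa R^{-3},\qquad \Pr\{\xi=\pm1\}=\tfrac12(1-\kappa R^{-3}\mp\kappa R^{-2}).$$

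The patterns have mean zero, and $A\to1$ as $R\to\infty$. Two thresholds are exactly $0$ and $R/2$. The other two are asymptotic to $-R/2$ and $\sqrt R/2$.

At $T=0$, a neuron with $\xi=\pm1$ therefore takes the value $\operatorname{sign}h$, except with exponentially small probability. The neurons with $\xi=R$ contribute only $O(R^{-1/2})$ to the overlap, but they contribute $\kappa$ to the activity when they occupy the top state. Uniformly on $0\le m\le2$, $s_0/2\le s\le2s_1$, we get

$$m'=H(m/s)+o(1),\qquad s'^2=s_0^2+(s_1^2-s_0^2)\,\Phi\big(R(m-\tfrac12)/s\big)+o(1),\tag{16}$$

where $H=2\Phi-1$. Note that $H(y)\sim cy$ as $y\to0$, with $c=(2/\pi)^{1/2}<1$.

### 4.2. Loss and Recovery of the Pattern

Take $\eta$ small, depending on $r$, and then $R$ large. By (16), up to errors smaller than $\eta$:

- $m'=H(m/s)$ and $s'\in[s_0,s_1]$;
- $s'=s_0$ if $m\le\frac12-\eta$, and $s'=s_1$ if $m\ge\frac12+\eta$.

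These properties persist at small $T$.

Start with $3/4\le m\le3/2$ and $|s-s_0|\le\eta$. To leading order in $r$, the next five values of $(m,s)$ are

$$(1,s_1),\quad(cr,s_1),\quad(c^2r^2,s_0),\quad(c^3r^{1/2},s_0),\quad(1,s_0).$$

So $F^5$ maps this box into itself.

Next, for $i=0,1$, call an *$i$-arc* a path in the box $|m-\frac12|\le\eta$, $|s-s_i|\le\eta$ that joins the sides $m=\frac12\pm\eta$.

(a) On the image of a 0-arc, $m$ is near 1 and $s$ runs from $s_0$ to $s_1$. On the second image, $s$ is near $s_1$ and $m$ runs from near 1 to about $cr$. The second image therefore contains a 1-arc.

(b) On the image of a 1-arc, $m$ is about $cr/2$ and $s$ runs from $s_0$ to $s_1$. On the second image, $s$ is near $s_0$ and $m$ runs from near 1 to about $c^2r^2/2$. The second image therefore contains a 0-arc.

(c) The second image in (b) also contains a piece on which $m$ runs through $[r^2,r]$. On the image of this piece, $s$ is near $s_0$ and $m$ runs from about $H(r^{1/2})$ to about $H(r^{-1/2})$. This again contains a 0-arc.

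Every 0-arc thus has subarcs that return as 0-arcs after four steps and after five steps. Intersecting nested subarcs realizes any sequence of these choices. Counting the sequences gives the entropy bound in the following result.

**Theorem 2.** *For every $\eta_0>0$ there is a five-state network, with nonequidistant states and nonuniform patterns, that has the following properties at zero and at sufficiently small temperature.*

*(i) For all initial conditions near the stored pattern $(m,a)=(1,A)$, the overlap stays within $\eta_0$ of the periodic sequence $1,1,0,0,0,1,1,0,0,0,\dots$*

*(ii) For every infinite concatenation of the blocks $(\frac12,1,\frac12,0)$ and $(\frac12,1,\frac12,0,0)$, there is an orbit whose overlap stays within $\eta_0$ of it.*

*The topological entropy is at least $\ln\rho$, where $\rho=1.167\ldots$ solves $\rho^5=\rho+1$.*

## 5. UNIVERSAL DYNAMICS FOR EQUIDISTANT STATES

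### 5.1. The Model

Return to (3) with $K=\infty$ and $\mu=0$. Now $g(h)$ is the integer nearest to $\gamma h$, where $\gamma=1/2b$. Fix a small irrational $\varepsilon$, so that $\gamma m_*=1/(2-4\varepsilon)$ is irrational. Let $P$ range over $[1,1+\sqrt\varepsilon/2]$, and fix $\delta>0$ with $\delta\le e^{-w^2}$ throughout this range.

By (4), the Jacobian matrix $L$ at $(m_*,a_*)$ satisfies

$$\det L=PW+O(\varepsilon^2),\qquad \operatorname{tr}L=P+W-\varepsilon P+O(\varepsilon^2),\qquad L_{12}<0<L_{22}.$$

For fixed $P$, the determinant is a fractional-linear function of $A_0$, because $\mathcal M$ does not depend on $A_0$ and $\mathcal A$ is affine in it. Hence there is a unique $W=W(P)$, continuous in $P$, with $\det L=1$. For this choice,

$$\operatorname{tr}L=2+(P-1)^2/P-\varepsilon P+O(\varepsilon^2).$$

The eigenvalues are therefore $e^{\pm i\theta}$, where $\theta\in(0,\pi)$ is a continuous, nonconstant function of $P$.

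We now produce the terms containing $\delta$ by means of rare, large pattern values. Let $\xi=\pm1$ with total probability $A_0$. Let $\xi=\pm n_j$ with total probability $\delta A_0\pi_j/n_j^2$, where $(\pi_j)$ is a finite probability vector and the $n_j$ are large integers. Both signs are equally likely, and otherwise $\xi=0$. Then $A=(1+\delta)A_0$.

### 5.2. The Effect of the Rare Pattern Values

The Fourier series of the rounding error gives

$$Eg(nm+sz)=\gamma nm+S(\gamma nm;s),\qquad S(x;s)=\sum_{l\ge1}\frac{(-1)^l}{\pi l}e^{-2\pi^2l^2\gamma^2s^2}\sin2\pi lx.$$

Similarly,

$$Eg^2(nm+sz)=(\gamma nm)^2+2\gamma nm\,S(\gamma nm;s)+S_1(\gamma nm;s),$$

where $S_1$ is smooth and periodic in its first argument. The first terms reproduce the $\delta$-terms in (3).

Write $(m,a)=(m_*,a_*)+\eta\mathbf z$ and let $\eta\to0$. An irrational rotation visits every interval with bounded gaps. So, given any $\omega_j>0$ and any phases $\varphi_j$, we can choose the $n_j$ such that

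$$\gamma\eta n_j\to\omega_j,\qquad \gamma m_*n_j\to\varphi_j\pmod 1.$$

The terms of order $n_j^{-2}$ disappear in this limit. In the coordinate $\mathbf z=(z_1,z_2)$, the map (1) converges, with all derivatives on compact sets, to

$$\mathbf z\mapsto L\mathbf z+\mathbf v\,C(z_1),\qquad C(x)=\sum_j\frac{\pi_j}{\omega_j}S(\omega_jx+\varphi_j;s_*),\tag{17}$$

where $\mathbf v=\delta\gamma\,\big((1+\delta)^{-1},\,2A_0\gamma m_*\big)$.

The functions $C$ in (17) form a convex set. Averaging over the phase with the densities $1$ and $1+\cos2\pi(\varphi-\varphi_0)$ shows that its closure contains $0$ and all the functions

$$\frac{c_1}{\omega}\cos2\pi(\omega x+\varphi),\qquad c_1=\frac{e^{-2\pi^2\gamma^2s_*^2}}{2\pi}.$$

By Fourier inversion, the closure contains every $C\in C_c^\infty(\mathbb R)$ with $\int|\omega\hat C(\omega)|\,d\omega\le c_1$. By the Cauchy–Schwarz inequality, it is enough that the Sobolev norm $\|C\|_{H^2}$ be small.

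Choose a complex linear coordinate $\zeta$ in which $L$ is multiplication by $e^{i\theta}$ and $z_1=\operatorname{Re}\zeta$. The first component of $L^{-1}\mathbf v$ is $L_{22}v_1-L_{12}v_2>0$, and we absorb it into $C$. We find that all the maps

$$\mathcal T(\zeta)=e^{i\theta}[\zeta+\nu C(\operatorname{Re}\zeta)],\qquad C\in C_c^\infty,\quad\|C\|_{H^2}\le\kappa,\tag{18}$$

are limits of rescaled maps (1). Here $\nu$ depends continuously on $P$, $\operatorname{Re}\nu=1$, and $\kappa>0$ is independent of $P$.

### 5.3. Approximation of an Arbitrary Embedding

Choose $P_0$ such that $\theta_0/2\pi=\theta(P_0)/2\pi$ is irrational and $\theta$ is nonconstant in every neighborhood of $P_0$. With $\nu=\nu(P_0)$, consider the *elementary maps*

$$E_{\psi,C}(\zeta)=\zeta+e^{-i\psi}\nu\,C(\operatorname{Re}(e^{i\psi}\zeta)),$$

where $\mathrm{id}+C$ is a smooth increasing diffeomorphism of the line. In suitable linear coordinates, such a map is $(x,y)\mapsto(x+C(x),y)$. Let $\mathcal G$ be the group they generate.

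The linear elementary maps have the generators $\zeta\mapsto\frac12\nu(\zeta+e^{-2i\psi}\bar\zeta)$. Their span contains $\nu\zeta$ and all complex multiples of $\bar\zeta$. The commutator of $\bar\zeta$ and $i\bar\zeta$ is a nonzero multiple of $i\zeta$. Since $\operatorname{Re}\nu\ne0$, the whole algebra $\mathfrak{gl}(2,\mathbb R)$ is generated, and so $\mathcal G\supset GL^+(2,\mathbb R)$. By conjugation, $\mathcal G$ contains the flow of every field

$$\mathbf e\,B(l(\zeta)),\tag{19}$$

where $l$ is a real linear form, $l(\mathbf e)=1$, and $B$ is smooth and bounded. In particular, it contains the translations.

Let $\Theta$ be a smooth orientation-preserving embedding of the closed unit disk $\mathbb D$ into the plane. We show that it is a $C^r$ limit of elements of $\mathcal G$, by the real version of an argument of Andersén and Lempert (ref. 16).

After composing with an affine map, we may assume $\Theta(0)=0$ and $D\Theta(0)=I$. The isotopy $\Theta(t\zeta)/t$ is generated by a smooth time-dependent vector field. Extend this field to the plane and approximate it on a large ball by polynomial fields that are piecewise constant in time. For fixed $\mathbf e$, the powers $l^n$ with $l(\mathbf e)=1$ span the homogeneous polynomials of degree $n$. On the ball, each polynomial field is thus a finite sum of fields (19). The Lie–Trotter formula, which converges in $C^r$, proves the claim.

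Fix a finite composition of elementary maps that approximates $\Theta$. Its functions $C$ may be taken compactly supported. We split it into many small factors acting at different places, as in Ruelle and Takens (ref. 17). Put $f_j=\mathrm{id}+jC/N$. Then $\mathrm{id}+C$ is the composition of the $N$ maps

$$f_j\circ f_{j-1}^{-1}=\mathrm{id}+N^{-1}C\circ f_{j-1}^{-1}.$$

Our composition now consists of $O(N)$ factors $E_{\psi_i,C_i}$, with $\sum_i\|C_i\|_{H^2}^2=O(1/N)$. Fix $N$ so that this sum is smaller than $\kappa^2$.

Choose positive integers $t_1<t_2<\cdots$ with $t_i\theta_0$ as close to $\psi_i$ modulo $2\pi$ as desired. Then move $P$ slightly, so that $e^{i\theta}$ is a primitive $n$th root of unity with $n>\max t_i$. The composition of the maps $E_{t_i\theta,C_i}$, formed with the new $\nu$, still approximates $\Theta$.

Take $\zeta_0$ such that the numbers $x_t=\operatorname{Re}(e^{it\theta}\zeta_0)$, $0\le t<n$, are distinct. Scale it until they are far apart, and put

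$$C(x)=\sum_iC_i(x-x_{t_i}).$$

The summands have disjoint supports, so $\|C\|_{H^2}<\kappa$.

Write an orbit of (18) as $e^{it\theta}(\zeta_0+\zeta^{(t)})$, with $\zeta^{(0)}\in\mathbb D$. If the $x_t$ are far enough apart, then $\zeta^{(t+1)}=E_{t_i\theta,C_i}(\zeta^{(t)})$ for $t=t_i$, and $\zeta^{(t+1)}=\zeta^{(t)}$ for all other $t<n$. Hence $\mathcal T^n(\zeta_0+\zeta)-\zeta_0$ approximates $\Theta(\zeta)$ on $\mathbb D$.

Finally, approximate $\mathcal T$ by a rescaled map (1), as in Section 5.2. The pattern distribution is then fixed and has finite support. As $K\to\infty$, the map with states $\{-K,\dots,K\}$ converges to the map with $K=\infty$, with all derivatives on compact sets. This completes the proof of the following result.

**Theorem 3.** *Let $\Theta:\mathbb D\to\mathbb R^2$ be a smooth orientation-preserving embedding, let $r\ge1$ be an integer, and let $\eta>0$. There exist $b,\alpha>0$, a symmetric finitely supported pattern distribution on the integers, an integer $n$, and an invertible affine map $J$ such that*

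$$\|J^{-1}\circ F^n\circ J-\Theta\|_{C^r(\mathbb D)}<\eta$$

*at $T=0$, for the states $\{-K,\dots,K\}$ and all sufficiently large $K$.*

By the Proposition, every rescaled iterate is itself an orientation-preserving embedding. The two classes of maps therefore have the same $C^r$ closure.

Take for $\Theta$ an embedding of $\mathbb D$ into its interior with a Plykin attractor (ref. 18). Uniformly hyperbolic attractors persist under $C^1$-small perturbations. For $C^2$ maps, Lebesgue-almost every point of the basin is generic for the Sinai–Ruelle–Bowen measure (ref. 19), which here has positive entropy. The continuity noted in Section 2.1 now gives:

**Corollary.** *For every sufficiently large odd Q and equidistant states, there is a nonempty open set of zero-mean pattern distributions and parameters $(b,\alpha)$ for which $F$ has a uniformly hyperbolic strange attractor, at zero and at small temperatures. Almost every initial condition in an open set is asymptotically distributed according to a measure of positive entropy.*

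## 6. DISCUSSION OF THE RESULTS

The coupling between overlap and activity found in ref. 2 separates the two types of networks sharply. The Potts recursion is described completely by its fixed points for every Q. The Q-Ising recursion can be chaotic as soon as the activity is a genuine variable, that is, from Q = 3 on.

The cause is a delayed negative feedback. A larger overlap raises the activity, a larger activity raises the crosstalk noise, and the noise then lowers the overlap. Neither a nonmonotonic neuron nor a second condensed pattern is needed.

The three constructions have different limitations. The horseshoe of Theorem 1 is small, and we do not claim that it attracts. Theorem 2 gives motion of order one, but only its five-step oscillation is shown to occur on an open set of initial conditions. The Corollary gives attracting chaos, at small amplitude and without an explicit bound on Q.

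Two questions remain open: whether Q = 3 admits a strange attractor, and whether every orbit converges for uniformly distributed patterns, the case treated numerically in ref. 2.
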